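\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Gradient Regularity and Unbounded Multipliers\\ in the Obstacle Problem of Linear Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
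\maketitle

\begin{abstract}
In the scalar obstacle problem, smooth data give a bounded Lagrange multiplier and a $C^{1,1}$ solution. We ask how much of this survives for the Lam\'e system when each component of the displacement lies above an obstacle. We prove that the displacement is locally $C^{1,\alpha}$ in every dimension $d$ and for every Poisson ratio $\nu<1/2$, even under an arbitrary closed convex constraint. The multiplier, however, can be unbounded. For zero obstacles and zero load, we construct solutions whose multiplier blows up like a power of the distance to an edge where free boundaries cross. They exist for $d=3$, $\nu>1/3$, and for $d\ge4$ and all $\nu$. For general convex constraints and $d\geq3$, the best exponent $\alpha$ is less than one for every $\nu$ and tends to zero as $\nu\to1/2$.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain occupied by an isotropic elastic body with unit shear modulus and Poisson ratio $\nu<1/2$. Given a load $\bF$ and an obstacle $\bpsi$, the displacement $\bu$ and the Lagrange multiplier, or reaction force, $\bl$ satisfy
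\begin{subequations}\label{prob}
\begin{align}
\LL\bu:=-\Delta\bu-k\nabla\dv\bu&=\bF+\bl &&\text{in }\Omega,\\
u_j\ge\psi_j,\qquad \lambda_j\ge0,\qquad \lambda_j(u_j-\psi_j)&=0 &&\text{in }\Omega,\text{ for each }j,
\end{align}
\end{subequations}
where $k=1/(1-2\nu)>0$. For the scalar problem with source $f$, the Lewy--Stampacchia inequality
\begin{equation}\label{LS}
0\le\lambda\le(-\Delta\psi-f)_+
\end{equation}
bounds the multiplier pointwise. For smooth data it gives $u\in W^{2,p}_{\rm loc}$ for all finite $p$ \cite{Rod}, and in fact $u\in C^{1,1}_{\rm loc}$ \cite{Fr72}. Solutions of the biharmonic obstacle problem are also $C^{1,1}_{\rm loc}$ \cite{Fr73b}.

Khan, Mardal and Mishra \cite{KMM} recently proposed a neural network method for obstacle problems whose loss uses point values of the multiplier. Their analysis treats the scalar problem, in Besov classes of bounded functions. They also apply the method to the biharmonic problem and, in their Experiment~5, to \eqref{prob} with $d=2$ and $\nu=0.3,\,0.4,\,0.49$. This raises the question studied here: \emph{for smooth data, is the stress in \eqref{prob} continuous, and is the multiplier bounded?}

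The scalar proofs use the maximum principle, which the Lam\'e system lacks. Much of the vectorial theory concerns operators with diagonal principal part, from \cite{HW} to recent work on constraint maps \cite{Liu}. For coupled systems, interior $H^2$ regularity is classical; see \cite{Fr73,KN}. Fuchs \cite{Fu} proved that solutions are continuous under one half-space constraint. With one constraint, the multiplier minimizes an anisotropic Coulomb energy of the kind studied in \cite{CMMRSV}; see \cite{BX} for recent $L^2$ estimates for anisotropic interaction energies. In the plane, hole filling turns the $H^2$ estimate into H\"older continuity of the gradient with a small exponent. For $d\ge3$ we know of no earlier result that gives even a bounded gradient in \eqref{prob}.

More is known for the Signorini problem, where the constraint acts on the boundary. There $C^{1,\alpha}$ regularity is due to Kinderlehrer \cite{Ki} in the plane and to Schumann \cite{Sch} in general. Andersson \cite{An} showed that the Lam\'e system has the same optimal regularity as the scalar problem. The corresponding statement for \eqref{prob} turns out to be false.

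\subsection{Our contribution}
\begin{itemize}
\item \textbf{Continuity of the stress.} For any closed convex constraint, $\dv\bu$ solves a scalar uniformly elliptic equation with measurable coefficients. Hence $\bu\in C^{1,\alpha}_{\rm loc}$ in all dimensions, with constants independent of the constraint (Theorems~\ref{thm:pressure} and~\ref{thm:holder}). For $d=2$ and bounded loads, every $\alpha<\sqrt{(1-2\nu)/(2-2\nu)}$ is allowed.

\item \textbf{Unbounded multipliers.} Let $d=3$ and $\nu>1/3$, or let $d\ge4$. For every small $\eps>0$, problem \eqref{prob} with $\bF=\bpsi=0$ has a solution whose multiplier grows like $\dist(x,\Sigma)^{-\eps}$ near a subspace $\Sigma$ of codimension two (Theorem~\ref{thm:main}). Thus \eqref{LS} has no analogue, $C^{1,1}$ regularity fails, and so does $W^{2,p}$ regularity for large $p$.

\item \textbf{Loss of regularity near incompressibility.} For $d\ge3$, the best exponent $\alpha$ valid for all convex constraints is less than one for every $\nu$, and is at most $C(1-2\nu)^{1/4}$ (Theorem~\ref{thm:exponent}).
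\end{itemize}
Power singularities at intersecting interfaces are well known for linear transmission problems \cite{Kel}. Here the interfaces are free boundaries, so their positions cannot be prescribed, and the sign conditions in \eqref{prob} must hold. We do not decide whether the multiplier in \eqref{prob} is bounded for smooth data when $d=2$, or when $d=3$ and $\nu\le1/3$.

\subsection{Outline of the paper}
Section~\ref{sec:setting} fixes the notion of solution and derives a pointwise inequality for the multiplier. Section~\ref{sec:holder} proves the $C^{1,\alpha}$ estimate. Section~\ref{sec:blowup} constructs the singular solutions of \eqref{prob}. Section~\ref{sec:exponent} bounds the H\"older exponent from above.

\section{Functional setting and mixed formulation}\label{sec:setting}
\subsection{Notation and local solutions}
We write $B_r(x)$ for a ball, $B_r=B_r(0)$, and $\one_E$ for an indicator function. Generic constants are denoted by $C$. The letters $c$ and $\beta$ always mean
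\begin{equation}\label{cbeta}
c=\frac{k}{1+k},\qquad \beta=\sqrt{1-c}=\sqrt{\frac{1-2\nu}{2-2\nu}},\qquad\text{so that}\quad k\beta^2=c.
\end{equation}
Let $K\subset\R^d$ be nonempty, closed and convex. We consider the constraint $\bu-\bpsi\in K$, which is that of \eqref{prob} when $K=[0,\infty)^d$. Replacing $(\bu,\bF)$ by $(\bu-\bpsi,\bF-\LL\bpsi)$, we assume from now on that $\bpsi=0$. Put
\[
a(\bu,\bv)=\int_\Omega\nabla\bu:\nabla\bv+k\dv\bu\,\dv\bv .
\]
For $\bF\in L^2(\Omega;\R^d)$, we call $\bu\in H^1(\Omega;\R^d)$ a \emph{local solution} if $\bu\in K$ a.e.\ and
\begin{equation}\label{VI}
a(\bu,\bv)\ge\int_\Omega\bF\cdot\bv
\end{equation}
for every compactly supported $\bv\in H^1(\Omega;\R^d)$ with $\bu+\bv\in K$ a.e. This covers minimizers of the elastic energy under any Dirichlet condition. The next lemma is classical. We include its proof to show that the constant is independent of $K$.

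\begin{lemma}\label{lem:H2}
A local solution in $B_1$ satisfies
$\|\bu\|_{H^2(B_{3/4})}\le C(d,k)\big(\|\bu\|_{H^1(B_1)}+\|\bF\|_{L^2(B_1)}\big)$.
\end{lemma}
\begin{proof}
Take $\chi\in C_c^\infty(B_{7/8})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{3/4}$. Let $D_h$ be the difference quotient with small step $h$ in a unit direction $e$, and put $\bv=\frac{h^2}2D_{-h}(\chi^2D_h\bu)$. Then $\bu(x)+\bv(x)$ is a convex combination of $\bu(x)$ and $\bu(x\pm he)$. Hence \eqref{VI} applies and gives
\[
a(D_h\bu,\chi^2D_h\bu)\le\|\bF\|_{L^2}\|\nabla(\chi^2D_h\bu)\|_{L^2}.
\]
By Young's inequality, $\|\chi\nabla D_h\bu\|_{L^2}\le C(\|\nabla\bu\|_{L^2}+\|\bF\|_{L^2})$. Now let $h\to0$.
\end{proof}

\subsection{The Lagrange multiplier}
By Lemma~\ref{lem:H2}, the multiplier $\bl:=\LL\bu-\bF$ of a local solution belongs to $L^2_{\rm loc}$.

\begin{lemma}\label{lem:mixed}
A map $\bu\in H^1\cap H^2_{\rm loc}$ with values in $K$ is a local solution if and only if, for a.e.\ $x$,
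\begin{equation}\label{normal}
\bl(x)\cdot(\bz-\bu(x))\ge0\qquad\text{for all }\bz\in K.
\end{equation}
In that case $\bl\cdot\Delta\bu\ge0$ a.e.
\end{lemma}
\begin{proof}
Inequality \eqref{VI} reads $\int\bl\cdot\bv\ge0$, so it follows from \eqref{normal}. For the converse, test with $\bv=\chi(\bz-\bu)$, where $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, and $\bz$ runs through a countable dense subset of $K$.

Taking $\bz=\bu(x\pm he)$ in \eqref{normal} and adding, we get $\bl\cdot D_{-h}D_h\bu\ge0$ a.e. Since $D_{-h}D_h\bu\to\partial_e^2\bu$ in $L^2_{\rm loc}$, we have $\bl\cdot\partial_e^2\bu\ge0$. Sum over the coordinate directions.
\end{proof}
For $K=[0,\infty)^d$, condition \eqref{normal} says that $\lambda_j\ge0$ and $\lambda_ju_j=0$, as in \eqref{prob}.

\section{H\"older continuity of the gradient}\label{sec:holder}
\subsection{A scalar equation for the pressure}
Without load or constraint, the pressure $q=-k\dv\bu$ is harmonic. The constraint only changes the coefficients of this equation.

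\begin{theorem}\label{thm:pressure}
Let $\bu$ be a local solution and $q=-k\dv\bu$. There is a measurable field of symmetric matrices $P$, with $0\le P\le I$, such that
\begin{equation}\label{split}
\bl=P(\nabla q-\bF),\qquad \Delta\bu=(I-P)(\nabla q-\bF)\qquad\text{a.e.},
\end{equation}
and $q\in H^1_{\rm loc}$ is a weak solution of
\begin{equation}\label{pressure}
\dv\big((I-cP)\nabla q\big)=c\,\dv\big((I-P)\bF\big).
\end{equation}
\end{theorem}
\begin{proof}
Put $G=\nabla q-\bF=\bl+\Delta\bu$. Lemma~\ref{lem:mixed} gives $\bl\cdot G\ge|\bl|^2$. Define $P=\bl\otimes\bl/(\bl\cdot G)$ where $\bl\ne0$, and $P=0$ elsewhere. Then $0\le P\le I$ and $PG=\bl$, which proves \eqref{split}. The divergence of the second identity in \eqref{split} is
\[
-k^{-1}\Delta q=\dv\big((I-P)(\nabla q-\bF)\big).
\]
Since $1+k^{-1}=c^{-1}$, this is \eqref{pressure}.
\end{proof}
For the vector Laplacian ($k=0$), the identities \eqref{split} hold with $q=0$. They give $|\bl|,|\Delta\bu|\le|\bF|$ for every convex $K$, however rough. The singularities constructed below are therefore caused by the elastic coupling.

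\subsection{The interior estimate}
Let $A$ be symmetric and measurable with $\beta^2I\le A\le I$. By the De Giorgi--Nash theorem \cite[Chapter~8]{GT} and the Caccioppoli inequality, there are $\alpha_0\in(0,1)$ and $C$, depending only on $d$ and $k$, such that every $H^1$ solution of $\dv(A\nabla v)=0$ in $B_R(x)$ satisfies
\begin{equation}\label{DG}
\int_{B_r(x)}|\nabla v|^2\le C\Big(\frac rR\Big)^{d-2+2\alpha_0}\int_{B_R(x)}|\nabla v|^2,\qquad 0<r\le R.
\end{equation}
For $d=2$ one may take $\alpha_0=\beta$, by Piccinini and Spagnolo \cite{PS}.

We also use the standard iteration lemma \cite[Chapter~III, Lemma~2.1]{Gia}. Suppose that $\Phi\ge0$ is nondecreasing, $s>t>0$, and $\Phi(r)\le C(r/R)^s\Phi(R)+bR^t$ for $r\le R\le R_0$. Then $\Phi(r)\le C'(R_0^{-t}\Phi(R_0)+b)r^t$ for $r\le R_0$.

\begin{theorem}\label{thm:holder}
Let $0<\alpha<\alpha_0$ and $p=d/(1-\alpha)$. If $\bu$ is a local solution in $B_1$ and $\bF\in L^p(B_1)$, then
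\[
\|\bu\|_{C^{1,\alpha}(B_{1/2})}\le CX,\qquad X:=\|\bu\|_{H^1(B_1)}+\|\bF\|_{L^p(B_1)},
\]
where $C$ depends only on $d,k,\alpha$. Moreover, $D^2\bu,\bl\in L^{p_0}_{\rm loc}$ for some $p_0>2$.
\end{theorem}
\begin{proof}
Fix $x\in B_{5/8}$ and $r\le R\le1/8$. Let $v$ solve $\dv((I-cP)\nabla v)=0$ in $B_R(x)$ with $v-q\in H^1_0(B_R(x))$. Testing \eqref{pressure} with $q-v$ gives
\[
\|\nabla(q-v)\|_{L^2(B_R(x))}\le k\|\bF\|_{L^2(B_R(x))}\le CXR^{d/2-1+\alpha}.
\]
By \eqref{DG}, the function $\Phi(r)=\int_{B_r(x)}|\nabla q|^2$ therefore satisfies
\[
\Phi(r)\le C(r/R)^{d-2+2\alpha_0}\Phi(R)+CX^2R^{d-2+2\alpha}.
\]
The iteration lemma and Lemma~\ref{lem:H2} yield $\Phi(R)\le CX^2R^{d-2+2\alpha}$. By \eqref{split}, the same bound holds for $\int_{B_R(x)}|\Delta\bu|^2$.

Let $\bv$ be harmonic in $B_R(x)$ with the boundary values of $\bu$. Poincar\'e's inequality gives
\[
\|\nabla(\bu-\bv)\|_{L^2(B_R(x))}\le CR\|\Delta\bu\|_{L^2(B_R(x))}\le CXR^{d/2+\alpha}.
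\]
Hence $\Psi(r)=\min_{\Xi\in\R^{d\times d}}\int_{B_r(x)}|\nabla\bu-\Xi|^2$ satisfies
\[
\Psi(r)\le C(r/R)^{d+2}\Psi(R)+CX^2R^{d+2\alpha}.
\]
A second iteration gives $\Psi(r)\le CX^2r^{d+2\alpha}$, and Campanato's criterion proves the estimate.

Finally, Meyers' higher integrability theorem \cite{Me}, applied to \eqref{pressure}, gives $\nabla q\in L^{p_0}_{\rm loc}$ for some $p_0\in(2,p]$. The last assertion follows from \eqref{split} and the Calder\'on--Zygmund estimate.
\end{proof}

For the three planar problems computed in \cite{KMM}, the theorem gives every exponent below $\beta\approx0.53$, $0.41$ and $0.14$, respectively.

\begin{remark}
A discontinuous load makes the multiplier unbounded for a simple reason. Let $d=2$, $\bu=(1+x_1x_2\log|x|,\,0)$ and $\bF=((\LL\bu)_1,0)$. Then $\bF$ is bounded, $\bu$ solves \eqref{prob} near the origin, and $\lambda_2=k\log(1/|x|)+O(1)$. This is the usual failure of singular integrals on $L^\infty$, and $\bu$ still lies in $W^{2,p}$ for all finite $p$. The singularities below are of power type and occur with $\bF=0$.
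\end{remark}

\section{Unbounded multipliers for componentwise obstacles}\label{sec:blowup}
In this section $K=[0,\infty)^d$ and $\bF=0$. We look for solutions that depend only on the projection of $x$ onto a plane, which may be tilted with respect to the coordinate axes.

\subsection{Reduction to a planar profile}
We use polar coordinates $(r,\theta)$ in $\R^2$ with frame $e_r,e_\theta$, and identify arcs with the sectors they span. Consider the following objects:
\begin{itemize}
\item a number $\eps\in(0,1)$, with $\kappa:=2-\eps$;
\item vectors $\tau_0,\dots,\tau_{N+1}\in\R^2$ with $\sum_{j=0}^{N+1}\tau_j\otimes\tau_j=cI$;
\item arcs $U_j=(a_j,b_j)$ with $0<b_j-a_j<2\pi$, and their complementary arcs $E_j$, for $0\le j\le N$;
\item a function $q=r^{1-\eps}Q(\theta)$ with $Q$ Lipschitz and $2\pi$-periodic. We write $\nabla q=r^{-\eps}f(\theta)$.
\end{itemize}
We call them a \emph{profile} if the following conditions hold, the last two for each $0\le j\le N$:
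\begin{align}
&\dv(A\nabla q)=0\ \text{ in }\R^2\setminus\{0\},\qquad A:=I-\sum_{j=0}^N\one_{E_j}\,\tau_j\otimes\tau_j,\label{P1}\\
&\int_{a_j}^{b_j}\tau_j\cdot f(\theta)\,e^{i\kappa\theta}\,d\theta=0,\label{P2}\\
&\operatorname{ess\,inf}\,\tau_j\cdot f>0,\qquad W_j(\theta):=\frac1\kappa\int_{a_j}^\theta\tau_j\cdot f(t)\sin\big(\kappa(\theta-t)\big)\,dt>0\ \text{ on }U_j.\label{P3}
\end{align}

\begin{proposition}\label{prop:lift}
Suppose that a profile exists, $d\ge N+2$ and $0\in\Omega$. Then there are a local solution $\bu\in C^{1,1-\eps}(\overline\Omega)$ and a subspace $\Sigma$ of codimension two such that
\begin{equation}\label{rate}
|\bl|\le C\dist(\cdot,\Sigma)^{-\eps}\ \text{ in }\Omega,\qquad
|\bl|\ge C^{-1}\dist(\cdot,\Sigma)^{-\eps}\ \text{ in a wedge with edge }\Sigma .
\end{equation}
The solution is not $C^{1,\alpha}$ near the origin for any $\alpha>1-\eps$.
\end{proposition}
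\begin{proof}
Label the coordinates of $\R^d$ by $0,\dots,d-1$, and put $\tau_j=0$ for $j>N+1$.

For $j\le N$, we have $W_j''+\kappa^2W_j=\tau_j\cdot f$ on $U_j$. Both $W_j$ and $W_j'$ vanish at $a_j$ by definition, and at $b_j$ by \eqref{P2}. We extend $W_j$ by zero to the circle. For $j>N$, let $U_j$ be the whole circle and $E_j=\emptyset$, and let $W_j$ be the periodic solution of the same equation. It exists because $\kappa\notin\mathbb Z$. In all cases $W_j\in W^{2,\infty}(S^1)$, and $w_j=r^\kappa W_j(\theta)$ satisfies
\[
w_j\in C^{1,1-\eps}_{\rm loc}\cap H^2_{\rm loc}(\R^2),\qquad \Delta w_j=\one_{U_j}\,\tau_j\cdot\nabla q .
\]
Put $V=\sum_j\tau_j\cdot\nabla w_j+(1-c)q$. Since $\sum_j\one_{U_j}\tau_j\otimes\tau_j=A-(1-c)I$, we get $\Delta V=\dv(A\nabla q)=0$ away from the origin. As $V$ is homogeneous of the noninteger degree $1-\eps$, it vanishes.

Define $\Pi x=c^{-1/2}\sum_jx_j\tau_j$. Then $\Pi\Pi^T=I$, so
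\[
\partial_j(w\circ\Pi)=c^{-1/2}(\tau_j\cdot\nabla w)\circ\Pi,\qquad \Delta(w\circ\Pi)=(\Delta w)\circ\Pi .
\]
Set $u_j=w_j\circ\Pi$. From $V=0$ and $k(1-c)=c$ we obtain $-k\dv\bu=c^{1/2}\,q\circ\Pi$. Therefore
\[
\lambda_j=(\LL\bu)_j=(-\Delta w_j+\tau_j\cdot\nabla q)\circ\Pi=(\one_{E_j}\,r^{-\eps}\,\tau_j\cdot f)\circ\Pi .
\]
For $j\le N$, condition \eqref{P3} gives $u_j\ge0$ and $\lambda_j\ge0$, and clearly $\lambda_ju_j=0$. For $j>N$ we have $\lambda_j=0$, and we add a constant to $u_j$ to make it positive in $\Omega$. By Lemma~\ref{lem:mixed}, $\bu$ is a local solution. With $\Sigma=\ker\Pi$ we have $|\Pi x|=\dist(x,\Sigma)$, which gives \eqref{rate}. The last assertion holds because $u_0$ is nonzero and homogeneous of degree $2-\eps$.
\end{proof}

\subsection{A shooting problem}
We start from one component that is in contact on the lower half-plane. We then add $N$ weakly coupled components, whose free boundaries cross the first at angles $\theta_j$. Call distinct angles $\theta_1,\dots,\theta_N\in(0,\pi)\setminus\{\pi/2\}$ and nonzero real weights $\gamma_1,\dots,\gamma_N$ \emph{balanced} if
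\begin{equation}\label{balanced}
\sum_j\gamma_j\big(1-2(1-\beta)\cos^2\theta_j\big)=0,\qquad \sum_j\gamma_j>0,\qquad \sum_j\gamma_j\sin2\theta_j>0 .
\end{equation}
From now on, sums run over $1\le j\le N$. Fix a balanced configuration. Our parameters are small real numbers $\eta,\eps,\delta,\xi_j,\rho_j$, a number $\zeta>0$, and the angle $\theta_1$, which may vary near its given value. Put
\[
M_j=1-c\cos^2\theta_j,\qquad \omega_j=\frac{\gamma_jM_j}{\sin^3\theta_j\cos\theta_j},\qquad v_j=(1,\xi_j).
\]
Define the arcs by
\[
U_0=(0,\pi+\delta),\qquad
U_j=\begin{cases}(\theta_j,\ \theta_j+\pi+\rho_j)&\text{if }\omega_j<0,\\ (\theta_j+\pi+\rho_j,\ \theta_j+2\pi)&\text{if }\omega_j>0.\end{cases}
\]
Let $T=cI-\eta\sum_j|\omega_j|v_j\otimes v_j$. For $\eta>0$ set
\[
\tau_0=\Big(\frac{\det T}{T_{11}}\Big)^{1/2}e_2,\qquad \tau_j=(\eta|\omega_j|)^{1/2}v_j,\qquad \tau_{N+1}=T_{11}^{-1/2}\,Te_1 .
\]
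Then $\tau_0\otimes\tau_0+\tau_{N+1}\otimes\tau_{N+1}=T$, so the tensor squares of all these vectors sum to $cI$. The matrix in \eqref{P1} becomes
\[
A=I-\frac{\det T}{T_{11}}\one_{E_0}\,e_2\otimes e_2-\eta\sum_j|\omega_j|\one_{E_j}\,v_j\otimes v_j .
\]
This formula makes sense for small $\eta$ of either sign. The matrix $A$ is positive definite, and it is constant between $2N+2$ distinct rays.

The field $r^{-\eps}f(\theta)$ has zero curl, and $r^{-\eps}Af$ has zero divergence, precisely when
\begin{equation}\label{ode}
f'\cdot e_r=-\eps f\cdot e_\theta,\qquad Af'\cdot e_\theta=\eps Af\cdot e_r
\end{equation}
between the rays, and $f\cdot e_r$ and $Af\cdot e_\theta$ are continuous across them. Since $e_r$ and $Ae_\theta$ are independent, \eqref{ode} is a regular linear ODE. At a ray with unit normal $n$, the continuity conditions read
\begin{equation}\label{jump}
f^+-f^-=-\frac{(A^+-A^-)f^-\cdot n}{A^+n\cdot n}\,n,
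\end{equation}
where $-$ and $+$ denote the values before and after the ray.

Put $Y=(f_1,(Af)_2)$. Solve \eqref{ode}--\eqref{jump} on $(0,2\pi)$ with $Y(0^+)=(1,\zeta)$, and extend $f$ periodically. Define
\[
R=Y(2\pi^-)-Y(0^+),\qquad Z_0=\int_{U_0}f_2\,e^{i\kappa\theta}d\theta,\qquad Z_j=\int_{U_j}v_j\cdot f\,e^{i\kappa\theta}d\theta .
\]
These are smooth functions of the parameters, because the rays remain distinct.

If $R=0$, the continuity conditions also hold at $\theta=0$. Then $Q=f\cdot e_r/(1-\eps)$ is periodic and Lipschitz with $Q'=f\cdot e_\theta$. Thus $q=r^{1-\eps}Q$ has gradient $r^{-\eps}f$ and satisfies \eqref{P1}. For $\eta>0$, the equations $Z_0=\dots=Z_N=0$ are \eqref{P2}.

When $\eta=\eps=\delta=0$, we have $Y\equiv(1,\zeta)$, that is,
\begin{equation}\label{base}
f=(1,\zeta)\ \text{ on }(0,\pi),\qquad f=(1,(1+k)\zeta)\ \text{ on }(\pi,2\pi).
\end{equation}
In this case $R=0$ and $Z_0=0$, whatever the values of the other parameters.

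\begin{lemma}\label{lem:expand}
Let all $\xi_j=\rho_j=0$. Up to errors $O(\eta^2+\eps^2+\delta^2)$,
\begin{align*}
R_1&=-\pi(1+\beta^{-1})\zeta\eps-k\zeta\delta-c\eta\sum_j\gamma_j\cot\theta_j,\\
R_2&=\pi(1+\beta)\eps-c\eta\sum_j\gamma_j,\\
Z_0&=-\frac\pi2(\zeta+i)\eps+\zeta\delta+\eta\sum_j\gamma_jM_j(\cot\theta_j+i).
\end{align*}
\end{lemma}
\begin{proof}
By smoothness, we may vary one of $\eps,\delta,\eta$ at a time and compute to first order.

\emph{Variation of $\eps$.} On $(0,\pi)$ we have $A=I$ and $f_1+if_2=e^{i\eps\theta}(1+i\zeta)$. On $(\pi,2\pi)$ we have $A=\operatorname{diag}(1,\beta^2)$. There $r^{-\eps}(f_1-i\beta f_2)$ is a holomorphic function of $r\cos\theta+i\beta^{-1}r\sin\theta$, homogeneous of degree $-\eps$. Hence $f_1+i\beta f_2=Y_1+iY_2/\beta$ is multiplied by $e^{i\pi\eps}$ between $\pi$ and $2\pi$. The two half-planes thus contribute $\pi\eps(-\zeta,1)$ and $\pi\eps(-\zeta/\beta,\beta)$ to $R$. On $(0,\pi)$ we have $f_2=\zeta+\eps\theta$ to first order, so the contribution to $Z_0$ is
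\[
\eps(1-i\zeta)\int_0^\pi\theta e^{2i\theta}\,d\theta=-\frac\pi2(\zeta+i)\eps .
\]

\emph{Variation of $\delta$.} Now $f$ is piecewise constant, and $Z_0=\zeta\delta+O(\delta^2)$. By \eqref{jump}, the jump of $f$ at $\pi+\delta$ is
\[
\frac{c\zeta\cos\delta}{1-c\cos^2\delta}(-\sin\delta,\cos\delta)=k\zeta(-\delta,1)+O(\delta^2).
\]
As $\beta^2(1+k)=1$, the contribution to $R$ is $(-k\zeta\delta,0)$.

\emph{Variation of $\eta$.} Again $f$ is piecewise constant. Since $\xi_j=0$, the matrix $A$ is diagonal and $\det T/T_{11}=c$. It jumps by $-\eta\omega_je_1\otimes e_1$ at $\theta_j$, and by the opposite amount at $\theta_j+\pi$. Write $S_j=\sin\theta_j$, $C_j=\cos\theta_j$ and $n_j=(-S_j,C_j)$. By \eqref{jump}, the corresponding jumps of $f$ are, to first order,
\[
-\eta\omega_jS_j\,n_j\qquad\text{and}\qquad \eta\omega_jS_jM_j^{-1}n_j .
\]
Using $M_j-1=-cC_j^2$ and $\beta^2-M_j=-cS_j^2$, we find that together they change $Y$ by
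\[
\frac{\eta\omega_jS_j}{M_j}\big(S_j(M_j-1),\ C_j(\beta^2-M_j)\big)=-c\eta\gamma_j(\cot\theta_j,1).
\]
Only the first jump affects $Z_0$. It contributes
\[
-\eta\omega_jS_jC_j\int_{\theta_j}^\pi e^{2i\theta}d\theta=\eta\omega_jS_j^2C_je^{i\theta_j}=\eta\gamma_jM_j(\cot\theta_j+i).\qedhere
\]
\end{proof}

\subsection{Existence of singular solutions}
\begin{proposition}\label{prop:profile}
If a balanced configuration with $N$ angles exists, then a profile with this $N$ exists for every sufficiently small $\eps>0$.
\end{proposition}
\begin{proof}
Substitute $\eps=\eta\hat\eps$ and $\delta=\eta\hat\delta$. Then $R$ and $Z_0$ vanish at $\eta=0$, so $\hat R=R/\eta$ and $\hat Z_0=Z_0/\eta$ extend smoothly to $\eta=0$. We solve the $2N+4$ real equations
\begin{equation}\label{system}
\hat R=0,\qquad \hat Z_0=0,\qquad Z_1=\dots=Z_N=0
\end{equation}
for $(\theta_1,\hat\eps,\zeta,\hat\delta)$ and $(\xi_j,\rho_j)_{j=1}^N$ as functions of $\eta$.

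\emph{Step 1: the last $2N$ equations at $\eta=0$.} By \eqref{base}, $v_j\cdot f=1+\xi_j\zeta+k\xi_j\zeta\one_{(\pi,2\pi)}$. Its integral against $e^{2i\theta}$ over a full period is zero. For either sign of $\omega_j$, it follows that
\[
Z_j=\pm\int_{\theta_j}^{\theta_j+\pi+\rho_j}v_j\cdot f\,e^{2i\theta}d\theta
=\pm\big(\rho_je^{2i\theta_j}+k\zeta\xi_j\sin\theta_j\,e^{i\theta_j}\big)+O(\xi_j^2+\rho_j^2).
\]
Thus $Z_j=0$ at $\xi_j=\rho_j=0$, for all values of the other unknowns. The derivative of $Z_j$ in $(\xi_j,\rho_j)$ is invertible there, since $\zeta>0$ and $0<\theta_j<\pi$.

\emph{Step 2: the first four equations at $\eta=0$.} Let $\xi_j=\rho_j=0$. These equations are equivalent to the vanishing of
\[
2\operatorname{Im}\hat Z_0+\frac{\hat R_2}{1+\beta},\qquad \hat R_2,\qquad \hat R_1+k\operatorname{Re}\hat Z_0,\qquad \operatorname{Re}\hat Z_0 .
\]
We evaluate these expressions by Lemma~\ref{lem:expand} and the identities
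\[
c=(1-\beta)(1+\beta),\qquad kM_j-c=\frac{c^2}{\beta^2}\sin^2\theta_j,\qquad 1+\frac1\beta+\frac k2=\frac{(1+\beta)^2}{2\beta^2}.
\]
After division by nonzero constants, the equations become, in the same order,
\begin{align*}
\sum_j\gamma_j\big(1-2(1-\beta)\cos^2\theta_j\big)&=0,\\
\pi\hat\eps-(1-\beta)\sum_j\gamma_j&=0,\\
\pi\hat\eps\zeta-(1-\beta)^2\sum_j\gamma_j\sin2\theta_j&=0,\\
\zeta\hat\delta-\frac\pi2\zeta\hat\eps+\sum_j\gamma_jM_j\cot\theta_j&=0 .
\end{align*}
By \eqref{balanced}, the first holds at the given value of $\theta_1$. The others then determine $\hat\eps_*>0$, $\zeta_*>0$ and $\hat\delta_*$. The Jacobian in $(\theta_1,\hat\eps,\zeta,\hat\delta)$ is triangular, with the nonzero diagonal entries
\[
2(1-\beta)\gamma_1\sin2\theta_1,\qquad \pi,\qquad \pi\hat\eps_*,\qquad \zeta_* .
\]
Together with Step~1, this shows that the full Jacobian of \eqref{system} is block triangular and invertible. The implicit function theorem gives a smooth curve of solutions, along which $\eps=\hat\eps_*\eta+O(\eta^2)$. Every small $\eps>0$ is attained at some small $\eta>0$, and \eqref{P1} and \eqref{P2} then hold.

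\emph{Step 3: the sign conditions.} Put $g_0=f_2/\zeta_*$ and $g_j=v_j\cdot f$ for $1\le j\le N$. Each $g_j$ is a positive multiple of $\tau_j\cdot f$. By \eqref{base} and continuous dependence, $g_j\ge1/2$ on the circle for small $\eta$, and $\sup_{U_j}|g_j-1|\to0$ as $\eta\to0$. Also $\kappa\to2$ and $b_j-a_j\to\pi$. By \eqref{P2}, $W_j$ is a positive multiple of
\[
\int_{a_j}^\theta g_j(t)\sin\big(\kappa(\theta-t)\big)\,dt=\int_\theta^{b_j}g_j(t)\sin\big(\kappa(t-\theta)\big)\,dt .
\]
If $\theta\in U_j$ lies within $\pi/4$ of an endpoint, one of the two integrands is positive. For the remaining $\theta$, the left side equals $\sin^2(\theta-a_j)+o(1)\ge\frac12-o(1)$, uniformly. This proves \eqref{P3}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d=3$ and $1/3<\nu<1/2$, or let $d\ge4$ and $\nu<1/2$. Let $0\in\Omega$. There is $\eps_0>0$ such that, for every $\eps\in(0,\eps_0)$, problem \eqref{prob} with $\bF=\bpsi=0$ has a solution satisfying \eqref{rate}. This solution belongs to $C^{1,1-\eps}(\overline\Omega)$, it is not $C^{1,\alpha}$ near the origin for $\alpha>1-\eps$, and
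\[
\bl\in L^p_{\rm loc}(\Omega)\quad\Longleftrightarrow\quad p<2/\eps .
\]
\end{theorem}
\begin{proof}
The range of $p$ follows from \eqref{rate}. By Propositions~\ref{prop:lift} and~\ref{prop:profile}, it therefore suffices to find a balanced configuration with $N\le d-2$.

The condition $\nu>1/3$ is equivalent to $\beta<1/2$. When it holds, take $N=1$, $\gamma_1=1$, and $\theta_1\in(0,\pi/2)$ with
\begin{equation}\label{angle}
\cos^2\theta_1=\frac1{2(1-\beta)} .
\end{equation}
For arbitrary $\nu$, take $N=2$ with
\[
(\theta_1,\gamma_1)=(\pi/4,\ 1+\beta),\qquad (\theta_2,\gamma_2)=(2\pi/3,\ -2\beta).
\]
The three sums in \eqref{balanced} are then $0$, $1-\beta$ and $1+\beta+\sqrt3\,\beta$.
\end{proof}

In three dimensions, two components touch the obstacle and the third is free. For small $\eps$, the two free boundaries cross along a line at nearly the angle \eqref{angle}. This angle is about $23^\circ$ for $\nu=0.4$ and $40^\circ$ for $\nu=0.49$.

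\begin{remark}
The singularity also occurs with zero boundary data. Let $0\le\chi\in C_c^\infty(\Omega)$ equal one near the origin. Then $\chi\bu$ solves \eqref{prob} with multiplier $\chi\bl$ and load $\bF=\LL(\chi\bu)-\chi\LL\bu$. This load is H\"older continuous and vanishes near the origin.
\end{remark}

\section{Dependence of the exponent on the Poisson ratio}\label{sec:exponent}
We return to general convex sets $K$. We show that the exponent in Theorem~\ref{thm:holder} cannot be arbitrarily close to one, and cannot be independent of $\nu$. In the two lemmas below, $x=(x_1,x_2)\in\R^2$ and $\Delta_\beta=\partial_1^2+\beta^2\partial_2^2$.

\subsection{Solutions from a planar potential}
\begin{lemma}\label{lem:potential}
Let $0<m<1$, and let $\varphi\in C^\infty(\R^2\setminus\{0\})$ be homogeneous of degree $3+m$. Suppose that on the unit circle
\begin{equation}\label{phi}
\Delta^2\varphi<0\qquad\text{and}\qquad D^2(\Delta_\beta\varphi)\ \text{is positive definite}.
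\end{equation}
Then, for each $d\ge3$, there are a closed convex set $K\subset\R^d$ and a local solution with $\bF=0$ that is not $C^{1,\alpha}$ near the origin for any $\alpha>m$.
\end{lemma}
\begin{proof}
It suffices to treat $d=3$, since we can append zero components and use $K\times\R^{d-3}$. All fields will be independent of $x_3$, and balls in this proof are planar. Following the classical Galerkin representation, put
\[
\bv=(\Delta\varphi)e_2-c\nabla\partial_2\varphi,\qquad h=-\Delta^2\varphi>0 .
\]
Then $v_2=\Delta_\beta\varphi$ and $\dv\bv=(1-c)\partial_2\Delta\varphi$, so $\LL\bv=he_2$. The fields $\bv$ and $h$ are homogeneous of degrees $1+m$ and $m-1$.

Let $\mathcal X$ be the space of $\bz\in C^{1,m}(\overline B_1;\R^3)$ with $\bz(0)=0$ and $\nabla\bz(0)=0$. On fields independent of $x_3$, the operator $\LL$ has a fundamental matrix $\Gamma$ with $|D^j\Gamma(x)|\le C|x|^{-j}$ for $j=1,2$. For a bounded field $G$, let $\mathcal TG$ be $\Gamma*(hG\one_{B_1})$ minus its affine Taylor polynomial at the origin. Since $\int_{B_s(x)}h\le Cs^{1+m}$ for all $x$ and $s$, summation over dyadic annuli gives
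\[
\int_{|y-x|<s}\frac{h(y)}{|x-y|}\,dy+s\int_{|y-x|>s}\frac{h(y)}{|x-y|^2}\,dy\le Cs^m .
\]
Hence $\|\mathcal TG\|_{\mathcal X}\le C\|G\|_\infty$, and $\LL\mathcal TG=hG$ in $B_1$.

For small $t>0$ and $\bz$ in the unit ball of $\mathcal X$, define
\[
\bu=(x_1,0,x_2)+t(\bv+\bz),\qquad \bn=\partial_2\bu\times\partial_1\bu .
\]
Then $\|\bn-e_2\|_{C^{0,m}}\le Ct$, and $\bz\mapsto\bn$ has Lipschitz constant at most $Ct$. For small $t$, the map $\bz\mapsto\mathcal T(\bn-e_2)$ is therefore a contraction. Its fixed point satisfies
\[
\|\bz\|_{\mathcal X}\le Ct,\qquad \LL\bu=t\,h\,\bn .
\]
Interior Schauder estimates for $\LL$ on $B_{|x|/2}(x)$ give $|D^2\bz(x)|\le Ct|x|^{m-1}$ for $0<|x|\le1/2$. In particular, $\bu\in H^2(B_{1/2})$.

Fix $x\in B_{1/2}$. The function $y\mapsto\bn(x)\cdot\bu(y)$ is $C^1$ in $B_{1/2}$. For $y\ne0$ its Hessian equals
\[
t\big(D^2v_2(y)+O(t|y|^{m-1})\big).
\]
By \eqref{phi}, this is positive definite for small $t$, uniformly in $x$ and $y$. So the function is convex. Its gradient vanishes at $y=x$ by the definition of $\bn$, and hence $\bn(x)\cdot(\bu(y)-\bu(x))\ge0$ for all $y\in B_{1/2}$.

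Let $K$ be the closed convex hull of $\bu(B_{1/2})$. Then $\bl=th\bn$ satisfies \eqref{normal}, and $\bu$ is a local solution. Finally, $u_2$ and $\nabla u_2$ vanish at the origin, while $u_2\ge C^{-1}t|x|^{1+m}$ for small $t$.
\end{proof}

\subsection{Upper bounds for the exponent}
\begin{lemma}\label{lem:choice}
There is an absolute constant $C_*$ such that a potential satisfying \eqref{phi} exists whenever $C_*\sqrt\beta\le m<1$. For every $\nu$, one also exists for all $m<1$ sufficiently close to one.
\end{lemma}
\begin{proof}
For the second assertion, let $\varphi_1=\frac14c^2|x|^4-\operatorname{Re}(\beta x_1+ix_2)^4$. Then
\[
\Delta^2\varphi_1=16c^2-24c^2<0,\qquad \Delta_\beta\varphi_1=c^2\big((3+\beta^2)x_1^2+(1+3\beta^2)x_2^2\big).
\]
The conditions \eqref{phi} are strict, so $\varphi=|x|^{m-1}\varphi_1$ satisfies them for $m$ close to one.

For the first assertion, let $g=|x|^{3+m}$. Then $\partial_1^2g=(3+m)r^{1+m}(1+(1+m)\cos^2\theta)$. In the frame $e_r,e_\theta$, its Hessian is
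\[
(3+m)(1+m)\,r^{m-1}\begin{pmatrix}m+m(1+m)\cos^2\theta&-m\sin2\theta\\ -m\sin2\theta&3\sin^2\theta+m\cos^2\theta\end{pmatrix}.
\]
The quadratic form of the last matrix at $(a,b)$ is at least
\[
m\big(a^2+b^2+(a\cos\theta-b\sin\theta)^2-ab\sin2\theta\big)\ge\tfrac m2(a^2+b^2).
\]
Thus $D^2\partial_1^2g\ge mr^{m-1}I$ and, by symmetry, $\partial_2^4g\ge mr^{m-1}$. Also $|D^4g|\le Cr^{m-1}$ with an absolute constant.

Put $\tilde x=(\beta x_1,x_2)$ and $\varphi(x)=g(x)-Lg(\tilde x)$, where $L>0$. Then
\[
\Delta_\beta\varphi=\partial_1^2g+\beta^2\partial_2^2g-L\beta^2(\Delta g)(\tilde x).
\]
On the unit circle, $1\le|\tilde x|^{m-1}\le\beta^{-1}$. Hence, for an absolute constant $C_0\ge1$,
\[
D^2\Delta_\beta\varphi\ge\big(m-C_0(1+L)\beta\big)I,\qquad
-\Delta^2\varphi\ge L(m-C_0\beta^2)|\tilde x|^{m-1}-C_0 .
\]
Take $L=4C_0/m$ and $C_*=3C_0$. If $m\ge C_*\sqrt\beta$, then $C_0(1+L)\beta\le5m/9$ and $C_0\beta^2\le m/3$. Both lower bounds are therefore positive.
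\end{proof}

Let $\alpha^*(d,\nu)$ be the supremum of those $\alpha\in(0,1]$ for which every local solution with $\bF=0$ is $C^{1,\alpha}_{\rm loc}$, for every closed convex $K$.

\begin{theorem}\label{thm:exponent}
For all $d\ge3$ and $\nu<1/2$,
\[
0<\alpha^*(d,\nu)<1\qquad\text{and}\qquad \alpha^*(d,\nu)\le C_*(1-2\nu)^{1/4}.
\]
\end{theorem}
\begin{proof}
Positivity follows from Theorem~\ref{thm:holder}. The upper bounds follow from Lemmas~\ref{lem:potential} and~\ref{lem:choice}, since $\sqrt\beta\le(1-2\nu)^{1/4}$ by \eqref{cbeta}.
\end{proof}

\section{Conclusion}
Under a convex constraint on the displacement, the stress of an isotropic elastic body is H\"older continuous in the interior, in every dimension. The reaction force need not be bounded, even for flat componentwise obstacles and no load. For the solutions of Theorem~\ref{thm:main}, any sequence of approximate multipliers that converges in $H^{-1}$ must be unbounded in $L^\infty$. An extension of the analysis of \cite{KMM} to three-dimensional elasticity therefore cannot assume a uniform pointwise bound on the multiplier. Local $L^{p_0}$ bounds, for some $p_0>2$, remain available.

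Boundedness of the multiplier in \eqref{prob} for smooth data remains open for $d=2$, and for $d=3$ with $\nu\le1/3$. The value $1/3$ is the threshold of our construction, and we do not claim that it is the threshold of the problem. The exact value of $\alpha^*(d,\nu)$ is also unknown.

\begin{thebibliography}{99}
\bibitem{An} J. Andersson, \emph{Optimal regularity for the Signorini problem and its free boundary}, Invent. Math., 204 (2016), pp.~1--82.
\bibitem{BX} T. Bullion-Gauthier and K. Xiao, \emph{$L^2$-regularity of minimizers of anisotropic interaction functionals}, arXiv:2609.19181, 2026.
\bibitem{CMMRSV} J. A. Carrillo, J. Mateu, M. G. Mora, L. Rondi, L. Scardia, and J. Verdera, \emph{The ellipse law: Kirchhoff meets dislocations}, Comm. Math. Phys., 373 (2020), pp.~507--524.
\bibitem{Fr72} J. Frehse, \emph{On the regularity of the solution of a second order variational inequality}, Boll. Un. Mat. Ital. (4), 6 (1972), pp.~312--315.
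\bibitem{Fr73} J. Frehse, \emph{On systems of second-order variational inequalities}, Israel J. Math., 15 (1973), pp.~421--429.
\bibitem{Fr73b} J. Frehse, \emph{On the regularity of the solution of the biharmonic variational inequality}, Manuscripta Math., 9 (1973), pp.~91--103.
\bibitem{Fu} M. Fuchs, \emph{Ein Regularit\"atssatz f\"ur ein lineares System von Variationsungleichungen mit einer Halbraumnebenbedingung}, Z. Anal. Anwendungen, 5 (1986), pp.~47--57.
\bibitem{Gia} M. Giaquinta, \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}, Princeton University Press, 1983.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{HW} S. Hildebrandt and K.-O. Widman, \emph{Variational inequalities for vector-valued functions}, J. Reine Angew. Math., 309 (1979), pp.~191--220.
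\bibitem{Kel} R. B. Kellogg, \emph{On the Poisson equation with intersecting interfaces}, Applicable Anal., 4 (1974), pp.~101--129.
\bibitem{KMM} A. Khan, K.-A. Mardal, and S. Mishra, \emph{Mixed consistent PINNs for elliptic obstacle problems with stability analysis}, arXiv:2604.01719, 2026.
\bibitem{Ki} D. Kinderlehrer, \emph{Remarks about Signorini's problem in linear elasticity}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 8 (1981), pp.~605--645.
\bibitem{Liu} Y. Liu, \emph{The sharp $C^{1,1}$ target threshold for minimizing constraint maps}, arXiv:2609.08952, 2026.
\bibitem{Me} N. G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (3), 17 (1963), pp.~189--206.
\bibitem{PS} L. C. Piccinini and S. Spagnolo, \emph{On the H\"older continuity of solutions of second order elliptic equations in two variables}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (3), 26 (1972), pp.~391--402.
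\bibitem{Rod} J.-F. Rodrigues, \emph{Obstacle Problems in Mathematical Physics}, North-Holland, 1987.
\bibitem{Sch} R. Schumann, \emph{Regularity for Signorini's problem in linear elasticity}, Manuscripta Math., 63 (1989), pp.~255--291.
\end{thebibliography}
\end{document}
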